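# How early can a renewal reward process pass for a Brownian motion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider centered renewal reward processes with stationary increments and finite variance. The jumps are independent of the waiting times, which have a density and a finite mean. The process is observed on $[0,T]$ with step $\Delta\to\infty$, where $T/\Delta\to\infty$. For regular compound Poisson processes, Duval showed that the sample is asymptotically Brownian in total variation when $\Delta$ grows slightly faster than $T^{2/3}$, or than $T^{1/2}$ if the jumps have no skewness. We show that once the waiting time law is free, the best possible exponent is $1/11$. We construct a process with smooth, compactly supported densities that no test can tell from a Brownian motion when $\Delta/T^{1/11}\to\infty$. Conversely, if $\Delta=o(T^{1/11})$, every process of the class is detected along a sequence of horizons, and along all horizons under a moment condition. For two processes with the same variance, all moments finite and square integrable jump densities, we find the exact separation threshold and the limit of the total variation distance at that threshold.

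**AMS subject classifications:** 62B15, 62M07, 60K05, 44A60.

**Keywords:** Renewal reward process, Continuous time random walk, Information loss, Truncated moment problem.

## 1 Introduction

### 1.1 Motivation and statistical setting

A jump process recorded at long intervals is commonly modeled by a diffusion. The central limit theorem justifies this for a single increment. A long record, however, contains many increments, and their small departures from normality add up. Whether the jumps can be detected thus depends on how the sampling step compares with the length of the record.

We study this question for renewal reward processes, also called uncoupled continuous time random walks:
$$X_t=\sum_{i=1}^{R_t}\xi_i,\qquad t\ge0 .$$
Here $R$ is a stationary renewal process with waiting time $\tau$. The $\xi_i$ are independent copies of a variable $\xi$, independent of $R$. We write $\mu_j=\mathbb E\tau^j$, $\mu=\mu_1$ and $m_j=\mathbb E\xi^j$.

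**Definition 1.** *The process $X$ belongs to $\mathcal R_0$ if $\tau$ has a density, $\mu<\infty$, $m_1=0$ and $0<m_2<\infty$. It belongs to $\mathcal R$ if moreover $\tau$ and $\xi$ have finite moments of all orders and $\xi$ has a density in $L^2(\mathbb R)$.*

The variance of $X_t$ is $\sigma^2t$ with $\sigma^2=m_2/\mu$, and $W$ denotes the Brownian motion with that variance. We observe
$$(X_\Delta,\dots,X_{n\Delta}),\qquad n=\lfloor T/\Delta\rfloor. \tag{1}$$
Throughout we work in the macroscopic regime of Duval [5]: $\Delta=\Delta_T\to\infty$ and $T/\Delta\to\infty$ as $T\to\infty$.

Let $d_T(X,\widetilde X)\in[0,1]$ be the total variation distance between the laws of (1) for two processes. The smallest sum of the two error probabilities of a test between them is $1-d_T(X,\widetilde X)$. We ask two questions.

**i)** How slowly can $\Delta$ grow while $d_T(X,W)\to0$ for some $X\in\mathcal R_0$?

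**ii)** For which $\Delta$ can two given processes be told apart?

Earlier work concerns independent increments. For compound Poisson processes, under moment and regularity conditions, Theorem 3 of [5] gives $d_T(X,W)\to0$ when $\Delta$ exceeds $T^{2/3}$ by a logarithmic factor. The exponent becomes $1/2$ if $m_3=0$. That paper also uses the truncated moment problem to build indistinguishable compound Poisson processes. A lattice model is treated by Duval and Hoffmann [6]. For Lévy processes with bounded jumps, under further technical conditions, the two-sided bounds of Carpentier, Duval and Mariucci [2] correspond to the sharper exponents $1/2$ and $1/3$. The exponent stops at $1/3$ because the fourth moment of a Lévy measure is positive, which is the mechanism behind Pawula's theorem [11].

Renewal reward processes are estimated in Duval [4] when $\Delta\to0$. Remark 4 of [5] notes that they inherit the compound Poisson lower bound, and the discussion there stresses that the method relies on the Lévy structure. We know of no earlier sharp threshold for them when $\Delta\to\infty$.

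### 1.2 Main results

Waiting times more regular than exponential ones can compensate for the kurtosis created by the jumps. One might expect to repeat this at every order and so reach any positive exponent. This is not the case, and the answer to **i)** is $T^{1/11}$.

- There is a process $X^\star\in\mathcal R$, not depending on $T$, such that $d_T(X^\star,W)\to0$ whenever $T/\Delta^{11}\to0$ (Theorem 1).
- If $T/\Delta^{11}\to\infty$, then $\limsup d_T(X,W)=1$ for every $X\in\mathcal R_0$. This is a limit if $\mu_8$ and $m_{14}$ are finite (Theorem 3).

We answer **ii)** in the class $\mathcal R$.

- Two processes with the same variance have an explicit index $\kappa$. When it is finite, their samples separate exactly at the scale $\Delta=T^{1/\kappa}$, and we compute the limit of $d_T$ there (Theorem 2).
- Against a Brownian motion, the possible indices are exactly $2,3,\dots,11$ (Corollary 1).

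Several tools are borrowed. Matching moments through Hankel matrices follows [5]. That the cumulants of a renewal count are asymptotically affine in time goes back to Smith [13]. The recursion we use for the likelihood is the one Heinrich [8] used for characteristic functions of $m$-dependent sums.

Section 2 builds the example. Section 3 states the general results, and Section 4 discusses them. The proofs are in Section 5 and the Appendix.

## 2 Early information loss: An example

### 2.1 Two formal series

For $X\in\mathcal R$, consider the formal power series
$$L(s)=\sum_{j\ge0}\frac{\mu_j(-s)^j}{j!},\qquad M(\theta)=\sum_{j\ge0}\frac{m_j\theta^j}{j!}.$$
Put $\bar\mu=\mu_2/(2\mu)$. Define two series $\Lambda$ and $\ell$, without constant term, by
$$L(\Lambda(\theta))\,M(\theta)=1,\qquad 1-L(s)=\frac{\mu\,\ell(s)}{1+\bar\mu\,\ell(s)}. \tag{2}$$
They begin as follows:
$$\Lambda(\theta)=\frac{\sigma^2\theta^2}2+\cdots,\qquad \ell(s)=s+\Big(\frac{\mu_3}{6\mu}-\bar\mu^2\Big)s^3+\cdots .$$
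When only finitely many moments exist, we use the truncations of these series that are defined.

The series $\Lambda$ generates the part of the cumulants that grows linearly in time. The series $\ell$ governs the effect of the waiting times that straddle a sampling instant (Lemmas 1 and 2 below). A compound Poisson process of intensity $\lambda$ has $\Lambda=\lambda(M-1)$ and $\ell(s)=s$. To the Brownian motion $W$ we assign $\Lambda(\theta)=\sigma^2\theta^2/2$ and $\ell(s)=s$.

### 2.2 Building up the example

For any $q>0$, the pair
$$L(s)=\frac{1-qs}{1+s},\qquad M(\theta)=\frac{1+\theta^2}{1-q\theta^2} \tag{3}$$
gives $\Lambda(\theta)=\theta^2$ and $\ell(s)=s$, as a Brownian motion does. But (3) describes signed measures: an exponential density with an atom $-q$ at the origin, and a Laplace density with an atom $-1/q$. Probability laws can reproduce only finitely many of their moments, and shrinking one atom enlarges the other. The value $q=2/5$ is a suitable compromise.

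**Proposition 1.** *There exist a positive variable $\tau$ and a symmetric variable $\xi$, both with $C^\infty$ compactly supported densities, such that*
$$\mathbb E\tau^j=\tfrac75\,j!,\qquad \mathbb E\xi^{2j}=\tfrac72\big(\tfrac25\big)^j(2j)!,\qquad j=1,\dots,5 .$$
*The associated process $X^\star\in\mathcal R$ satisfies $\Lambda(\theta)=\theta^2+O(\theta^{12})$ and $\ell(s)=s+O(s^6)$.*

### 2.3 A lower bound

**Theorem 1.** *If $T/\Delta^{11}\to0$, then $d_T(X^\star,W)\to0$. Hence, for any tests of $W$ against $X^\star$ based on (1), the sum of the two error probabilities tends to $1$.*

So $o(\Delta^{10})$ increments of $X^\star$ do not reveal the jumps. For a compound Poisson process in $\mathcal R$, any number of increments much larger than $\Delta^2$ does (Section 3.3).

## 3 Identifiability loss for renewal reward processes

### 3.1 The exact threshold

Let $X$ and $\widetilde X$ have the same variance, each being either in $\mathcal R$ or a Brownian motion. Write $\operatorname{ord}$ for the degree of the first nonzero term of a series.

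**Definition 2.** *The index of the pair is*
$$\kappa(X,\widetilde X)=\min\big\{\operatorname{ord}(\Lambda-\widetilde\Lambda),\ 2\operatorname{ord}(\ell-\widetilde\ell)\big\}-1\ \in\{2,3,\dots,\infty\}.$$

The index does not depend on the units of time and space. Take $\sigma=1$ and suppose $\kappa<\infty$. Let $a$ be the coefficient of $\theta^{\kappa+1}$ in $\Lambda-\widetilde\Lambda$. If $\kappa=2j-1$ is odd, let $b$ be the coefficient of $s^j$ in $\ell-\widetilde\ell$. If $\kappa$ is even, all terms containing $b$ are omitted. Set
$$I=a^2(\kappa+1)!+\frac{b^2}{4^{j-1}}\Big[(j-2)^2(2j-2)!+\sum_{r=1}^{j-2}(2r)!\,(2j-2-2r)!\Big]. \tag{4}$$
Since $b\ne0$ forces $j\ge3$, we have $I>0$.

**Theorem 2.** *Let $X$ and $\widetilde X$ be as above. If $\kappa<\infty$ and $T/\Delta^\kappa\to\rho\in[0,\infty]$, then*
$$d_T(X,\widetilde X)\longrightarrow 2\Phi\big(\tfrac12\sqrt{\rho I}\big)-1,$$
*where $\Phi$ is the standard normal distribution function. In particular, the limit is $0$ for $\rho=0$ and $1$ for $\rho=\infty$. If $\kappa=\infty$, then $d_T(X,\widetilde X)\to0$ whenever $\Delta\ge T^\alpha$ for some $\alpha>0$.*

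### 3.2 The exponent 1/11 cannot be improved

**Proposition 2.** *No $X\in\mathcal R_0$ with $\mu_6<\infty$ and $m_{12}<\infty$ satisfies both $\Lambda(\theta)=\sigma^2\theta^2/2+O(\theta^{13})$ and $\ell(s)=s+O(s^7)$.*

**Corollary 1.** *As $X$ ranges over $\mathcal R$, the index $\kappa(X,W)$ takes exactly the values $2,3,\dots,11$.*

Heavy tails and singular jump laws offer no way around this bound.

**Theorem 3.** *Let $X\in\mathcal R_0$ and $T/\Delta^{11}\to\infty$. Then $\limsup_{T\to\infty}d_T(X,W)=1$. If $\mu_8<\infty$ and $m_{14}<\infty$, then $d_T(X,W)\to1$.*

### 3.3 Interpretation

For a compound Poisson process in $\mathcal R$, the index $\kappa(X,W)$ is $2$ if $m_3\neq0$ and $3$ otherwise. This agrees with [2].

The series $\Lambda$ alone imposes no barrier. Take $\tau=1+2\mathbf e$, where $\mathbf e$ is standard exponential. Let $\xi$ have density $x^2\varphi(x)$, where $\varphi$ is the standard normal density. Then $L(s)=e^{-s}/(1+2s)$ and $M(\theta)=(1+\theta^2)e^{\theta^2/2}$, so $\Lambda(\theta)=\theta^2/2$ exactly. (Pairs of laws linked by this Wald identity are studied in [3].) Yet $\ell(s)=s-\frac{11}{36}s^3+\cdots$, so the index is only $5$.

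The number $11$ comes from the conflict between the two series. To exceed it, one would have to match (3) up to the moments $\mu_6$ and $m_{12}$. Positivity of the law of $\tau$ then requires $q\le1/3$, while positivity of the law of $\xi$ requires $q>1/3$.

Theorem 2 also describes what is lost about the waiting times. In [5], a one-parameter transformation changes the intensity without visible effect. Here there are two such parameters.

**Corollary 2.** *Let $X\in\mathcal R$ and $\alpha\in(0,1)$. Every pair close enough to $(\mu_1,\mu_2)$ is the pair of first two waiting time moments of some $\widetilde X\in\mathcal R$ such that $d_T(X,\widetilde X)\to0$ whenever $\Delta\ge T^\alpha$.*

Some information about the waiting times does survive. If $2\mu_1\mu_3\ne3\mu_2^2$ and $\Delta=o(T^{1/5})$, Theorem 2 separates $X$ from each compound Poisson process in $\mathcal R$ with the same variance.

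## 4 Discussion

**On the assumptions.** Some regularity of $\tau$ is needed in Theorem 3. If $\tau=1$, the jumps are Gaussian and $\Delta$ is an integer, then (1) is exactly a Brownian sample. We do not know whether the upper limit in Theorem 3 is always a limit. The independence of jumps and waiting times is used throughout, and we make no claim about coupled walks.

**On the notion of closeness.** The equivalence results of [5] are obtained by showing that a total variation distance vanishes, and it is this property whose range we determine. Theorem 3 does not exclude that some parametric family is equivalent in Le Cam's sense to a Gaussian one through a nontrivial transformation of the data.

**On the boundary term.** The mixed coefficients of the series $G$ in (7) below are, up to sign, the Grunsky coefficients of $L$ (see [12]). They are unchanged when $L$ is composed with a Möbius map. This explains both the form of $\ell$ and the two free parameters in Corollary 2.

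## 5 Proof

### 5.1 Proof of Proposition 1

We use a classical fact on the Stieltjes moment problem (see [1]), in a smooth form. Suppose that the matrices $(a_{i+j})_{0\le i,j\le2}$ and $(a_{i+j+1})_{0\le i,j\le2}$ are positive definite. Then $a_0,\dots,a_5$ are the moments of a nonnegative $g\in C_c^\infty(0,\infty)$.

Indeed, the moment vectors of such functions form a convex cone. If $(a_j)$ were outside it, separation would give a nonzero polynomial $P=\sum_{j\le5}p_jx^j$, nonnegative on $[0,\infty)$, with $\sum p_ja_j\le0$. Such a polynomial can be written $\Sigma_0+x\Sigma_1$, where $\Sigma_0$ and $\Sigma_1$ are sums of squares of polynomials of degree at most $2$. Hence $\sum p_ja_j>0$, a contradiction.

Apply this with $a_0=1$ and, for $j\ge1$, with $a_j=\frac75j!$ and then with $a_j=\frac72(2j)!$. For $j\geq1$ these are multiples of the moments of $\mathbf e$ and of $\mathbf e^2$. So the shifted matrices are positive definite, and so are the lower right $2\times2$ blocks of the unshifted ones. It remains to check two determinants:
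$$\begin{vmatrix}5/7&1&2\\1&2&6\\2&6&24\end{vmatrix}=\frac47>0,\qquad \begin{vmatrix}2/7&2&24\\2&24&720\\24&720&40320\end{vmatrix}=\frac{156672}7>0 .$$
We obtain two positive variables $\tau$ and $Z$. Put $\xi=\pm\sqrt{2Z/5}$ with an independent fair sign. Then $L$ and $M$ agree with (3), for $q=2/5$, up to $O(s^6)$ and $O(\theta^{12})$ respectively. The claims on $\Lambda$ and $\ell$ follow from (2). $\square$

### 5.2 Proof of Proposition 2

Suppose that both expansions hold. Choose units in which $\bar\mu=1$ and $\sigma^2=2$, and put $q=\mu-1>-1$. By (2), $L$ and $M$ agree with (3) up to $O(s^7)$ and $O(\theta^{13})$. That is,
$$\mu_j=(1+q)\,j!,\qquad m_{2j}=(1+q)\,q^{j-1}(2j)!,\qquad j=1,\dots,6 .$$
Since $m_4>0$, we have $q>0$. For every polynomial $P$ of degree at most $3$, it follows that
$$0\le\mathbb EP(\tau)^2=(1+q)\,\mathbb EP(\mathbf e)^2-qP(0)^2,$$
$$0\le q\,\mathbb EP(\xi^2/q)^2=(1+q)\,\mathbb EP(\mathbf e^2)^2-P(0)^2 .$$

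In the first line take $P=4-6x+2x^2-x^3/6$, the sum of the first four Laguerre polynomials. These are orthonormal for the law of $\mathbf e$, so $\mathbb EP(\mathbf e)^2=4$. We get $4-12q\ge0$, that is, $q\le1/3$.

In the second line take $P=1-x/5+x^2/200-x^3/40000$. Expanding the square and using $\mathbb E\mathbf e^{2j}=(2j)!$ gives the exact value
$$\mathbb EP(\mathbf e^2)^2=1-0.8+1.2-1.476+1.4112-0.9072+0.299376=0.727376<\tfrac34 .$$
Hence $1+q>4/3$, a contradiction. $\square$

### 5.3 Proof of Theorem 2

#### Preparation

Take $\sigma=1$, so that $m_2=\mu$. Put
$$\varepsilon=\Delta^{-1/2},\qquad N_i=R_{i\Delta}-R_{(i-1)\Delta},\qquad Y_i=\varepsilon(X_{i\Delta}-X_{(i-1)\Delta}),\qquad S_k=\xi_1+\dots+\xi_k.$$
The notation $O(\Delta^{-\infty})$ means $O(\Delta^{-c})$ for every $c$. Generating functions are formal series, estimates on them hold coefficient by coefficient, and $[\theta^\alpha]$ extracts a coefficient. The Hermite polynomials are defined by $e^{\theta y-\theta^2/2}=\sum_r\mathrm{He}_r(y)\theta^r/r!$.

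We use the following convergence theorem (see Lindvall [9], Chapter III). Suppose that $\tau$ has a density and $\mu_p<\infty$ for some $p\ge2$. For the renewal process started with a renewal at $0$, the law of the forward recurrence time at $t$ is then within $O(t^{1-p})$, in total variation, of $\pi(dx)=\mu^{-1}\mathbb P(\tau>x)\,dx$.

Let $U$ be the renewal measure and $B_t$ the forward recurrence time. Since $U$ is bounded on unit intervals and $\pi(t/2,\infty)=O(t^{1-p})$, the theorem gives
$$\begin{aligned}|U-\mu^{-1}\mathrm{Leb}|([t,t+1])&=O((1+t)^{1-p}),\\ \beta(t):=\int\|\mathbb P(B_t\in\cdot\mid B_0=x)-\pi\|_{TV}\,\pi(dx)&=O(t^{1-p}).\end{aligned} \tag{5}$$
By the Markov property, $\beta(t)$ bounds the absolute regularity coefficient between two parts of $R$ separated by a time $t$.

Chernoff's bound for the lower tail of a sum of waiting times gives, for some $c>0$ and all large $t$,
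$$\mathbb P(R_t>x)\le e^{-cx},\qquad x\ge2t/\mu . \tag{6}$$
This needs only $\mu<\infty$. In particular $\mathbb ER_t^r=O(t^r)$ for every $r$.

Finally, define $\psi$ by $L(\psi(\zeta))=e^{-\zeta}$ and $\psi(0)=0$, so that $\Lambda=\psi(\log M)$. Set
$$K(s,t)=\frac{L(t)-L(s)}{\mu(s-t)},\qquad G(s,t)=\log K(s,t)-\tfrac12\log K(s,s)-\tfrac12\log K(t,t). \tag{7}$$

#### Technical lemmas

**Lemma 1.** *Write $\psi_i=\psi(\zeta_i)$ for $1\le i\le m$, and $\psi_0=\psi_{m+1}=0$. Consider the difference*
$$\log\mathbb E\,e^{\sum_{i\le m}\zeta_iN_i}-\Delta\sum_{i=1}^m\psi_i-\sum_{i=0}^mG(\psi_i,\psi_{i+1}).$$

1. *If $\mu_p<\infty$ for an integer $p\ge3$ and $m\le2$, its coefficients of degree $r\le p-2$ are $O(\Delta^{r+1-p})$.*
2. *If $\tau$ has all moments, it is $O(\Delta^{-\infty})$ for every fixed $m$.*

*Proof.* For part 1 we discard all terms of degree above $p-2$. Consider the process with a renewal at $0$, and let $\nu(t)$ count its renewals in $[0,t]$, with $\nu(t)=0$ for $t<0$. The series $H_\zeta(t)=\mathbb Ee^{\zeta\nu(t)}$ satisfies
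$$H_\zeta(t)=e^\zeta\,\mathbb EH_\zeta(t-\tau),\qquad t\ge0 .$$
So does $C(\zeta)e^{t\psi(\zeta)}$, for any series $C=1+\sum_{k\ge1}C_k\zeta^k$. Write their difference as $\sum_{k\ge1}E_k(t)\zeta^k$. On all of $\mathbb R$ we have $E_k(t)=O((1+|t|)^k)$.

We choose the $C_k$ inductively so that
$$E_k(t)=O((1+t)^{k+1-p}),\qquad t\ge0 . \tag{8}$$
Suppose that this holds below rank $k$, and give $C_k$ any value. For $t\ge0$ we have $E_k(t)=\mathbb E[E_k(t-\tau);\tau\le t]+z_k(t)$, where
$$z_k(t)=\mathbb E[E_k(t-\tau);\tau>t]+\sum_{1\le l<k}\frac{\mathbb EE_l(t-\tau)}{(k-l)!}.$$
Splitting the expectations at $\tau=t/2$ gives $z_k(t)=O((1+t)^{k-p})$. As $E_k$ is locally bounded, $E_k=U*z_k$ on $[0,\infty)$. By (5),
$$E_k(t)=\mu^{-1}\int_0^\infty z_k+O((1+t)^{k+1-p}).$$
Adding this constant to $C_k$ removes it from $E_k$ and leaves the lower ranks unchanged. This proves (8).

Extend $R$ to a stationary process on $\mathbb R$. Let $A$ and $B$ be the backward and forward recurrence times at $0$. The sum $A+B$ has the size-biased law of $\tau$ and is split uniformly. Hence
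$$\mathbb Ee^{-sA-tB}=K(s,t),\qquad \mathbb E(A+B)^{p-1}<\infty.$$
Given $(A,B)$, the two sides of the origin are independent renewal processes. For $t_1,t_2\in[\Delta,2\Delta]$, the counts in $(-t_1,0]$ and $(0,t_2]$ therefore have generating function
$$\mathbb E\big[H_{\zeta_1}(t_1-A)H_{\zeta_2}(t_2-B)\big]=C(\zeta_1)C(\zeta_2)K(\psi_1,\psi_2)\,e^{t_1\psi_1+t_2\psi_2}+\text{error}. \tag{9}$$
In degree $r$ the error is $O(\Delta^{r+1-p})$. On $\{A+B\le\Delta/2\}$ this follows from (8). On the complement it follows from $\mathbb E[(A+B)^r;A+B>\Delta/2]=O(\Delta^{r+1-p})$. The coefficients of degree $r$ on both sides of (9) are $O(\Delta^r)$, so the same error bound holds after taking logarithms.

By stationarity, the choice $\zeta_1=\zeta_2=\zeta$, $t_1=t_2=\Delta$ and the choice $\zeta_1=\zeta$, $\zeta_2=0$, $t_1=2\Delta$ give the same left side. Comparing logarithms and letting $\Delta\to\infty$ yields $C=K(\psi,0)/K(\psi,\psi)$. Substituting in (9) proves part 1 for $m=2$. Setting $\zeta_2=0$ gives $m=1$.

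For part 2, part 1 handles all cumulants that involve one window or two adjacent windows. It remains to show that any other cumulant, of order $r$ say, is $O(\Delta^{-\infty})$. A whole window then lies between two of the windows involved. Cut it into $r$ equal pieces and expand the cumulant by multilinearity. In each term some piece is unused, and it separates the variables into two nonempty groups.

By (6) and the Cauchy–Schwarz inequality, making the two groups independent changes their mixed moments by $O(\Delta^r\beta(\Delta/r)^{1/2})=O(\Delta^{-\infty})$. A joint cumulant of two independent groups vanishes, which concludes the proof. $\square$

Define, with $\theta_0=\theta_{m+1}=0$,
$$\Psi_m(\theta)=\sum_{i=1}^m\Big(\frac{\Lambda(\varepsilon\theta_i)}{\varepsilon^2}-\frac{\theta_i^2}2\Big)+\sum_{i=0}^mG\big(\Lambda(\varepsilon\theta_i),\Lambda(\varepsilon\theta_{i+1})\big).$$
Note that $\Psi_m=O(\varepsilon)$. Condition on the counts and substitute $\zeta_i=\log M(\varepsilon\theta_i)$ in Lemma 1. For $X\in\mathcal R$ this gives
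$$\mathbb E\prod_{i=1}^m\frac{\mathrm{He}_{\alpha_i}(Y_i)}{\alpha_i!}=[\theta^\alpha]\,e^{\Psi_m}+O(\Delta^{-\infty}). \tag{10}$$
For $W$, (10) holds with $G=0$ and $\Psi_m=0$.

**Lemma 2.** *Put*
$$u^\sharp(\theta)=a\theta^{\kappa+1}-\frac{(j-2)b}{2^{j-1}}\theta^{2j-2},\qquad v^\sharp(\theta,\theta')=\frac b{2^{j-1}}\sum_{r=1}^{j-2}\theta^{2r}\theta'^{\,2j-2-2r}.$$
*Then*
$$\Psi_m-\widetilde\Psi_m=\varepsilon^{\kappa-1}\Big(\sum_{i=1}^mu^\sharp(\theta_i)+\sum_{i=1}^{m-1}v^\sharp(\theta_i,\theta_{i+1})\Big)+O(\varepsilon^\kappa).$$

*Proof.* The first sum in $\Psi_m$ produces the terms in $a$. For the second sum, (2) gives
$$K(s,t)=\frac{\ell(s)-\ell(t)}{s-t}\cdot\frac1{(1+\bar\mu\ell(s))(1+\bar\mu\ell(t))}.$$
The last factor cancels in $G$. So if $\ell-\widetilde\ell=b's^k+O(s^{k+1})$ with $b'\ne0$, the part of lowest degree of $G-\widetilde G$ is
$$b'\Big(\frac{s^k-t^k}{s-t}-\frac k2(s^{k-1}+t^{k-1})\Big)=b'\Big(\sum_{r=1}^{k-2}s^rt^{k-1-r}-\frac{k-2}2(s^{k-1}+t^{k-1})\Big).$$
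Substituting $\Lambda(\varepsilon\theta)=\varepsilon^2\theta^2/2+O(\varepsilon^3)$ gives a term of order $\varepsilon^{2k-2}$. This is $O(\varepsilon^\kappa)$ unless $\kappa=2k-1$, in which case it yields the terms in $b$. If $\ell=\widetilde\ell$, then $G=\widetilde G$. Finally, replacing $\Lambda$ by $\widetilde\Lambda$ inside $\widetilde G$ costs $O(\varepsilon^{\kappa+1})$. $\square$

Let $u$ and $v$ be obtained from $u^\sharp$ and $v^\sharp$ by replacing each power $\theta^r$ with $\mathrm{He}_r$. By orthogonality, (4) reads
$$I=\iint\big(u(y)+v(y',y)\big)^2\varphi(y)\varphi(y')\,dy\,dy'. \tag{11}$$

The last lemma is a form of the classical local Edgeworth expansion, proved in the Appendix. Put $\eta=\Delta^{-1/6}$ and $\mathcal K=\{k\in\mathbb N:|\mu k-\Delta|\le\Delta^{2/3}\}$. Let $p_k$ be the density of $\varepsilon S_k$, and let $c_r(k)=\mathbb E\,\mathrm{He}_r(\varepsilon S_k)/r!$. This is a polynomial in $k$ whose coefficients are bounded for $\Delta\geq1$, with $c_0=1$ and $c_1=0$.

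**Lemma 3.** *Let $X\in\mathcal R$. For fixed $r$ and $r_0$, uniformly in $k\in\mathcal K$, we have $c_r(k)=O(\eta^r)$ and*
$$\sup_y\Big|p_k(y)-\varphi(y)\sum_{r\le r_0}c_r(k)\mathrm{He}_r(y)\Big|=O(\eta^{r_0+1}).$$

#### Completion of the proof of Theorem 2

Assume first that $\kappa$ and $\rho$ are finite. Put $\omega=\varepsilon^{\kappa-1}$, so that $n\omega^2\to\rho$ and $n=O(\Delta^{\kappa-1})$. Each construction below is made for both processes.

**Reduction to 1-dependent counts.** Given the chain $(B_{i\Delta})$, the counts are independent, and the law of $N_i$ depends only on $(B_{(i-1)\Delta},B_{i\Delta})$. Replace the chain by independent variables of law $\pi$, keeping these conditional laws. This changes the law of $(N_1,\dots,N_n)$ by at most $n\beta(\Delta)$ in total variation.

Next, replace each count outside $\mathcal K$ by $\lfloor\Delta/\mu\rfloor$. Moment bounds for sums of waiting times give $\mathbb P(N_1\notin\mathcal K)=O(\Delta^{-\infty})$.

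The resulting sequence $(N_i')$ is stationary, 1-dependent and $\mathcal K$-valued. The law of its first $n$ terms is within $O(\Delta^{-\infty})$ of the original one. By (6) and the Cauchy–Schwarz inequality, each fixed mixed moment also changes by $O(\Delta^{-\infty})$.

**Truncation of the increments.** Let $D=\{y:y^2\le2\kappa\log\Delta\}$, and let $\gamma$ be the standard normal law conditioned on $D$. Let $h_k$ be the density with respect to $\gamma$ of the law $p_k$ conditioned on $D$.

Apply Lemma 3 with $r_0=12\kappa$, so that its error is $O(\Delta^{-2\kappa})$. On $D$ we have $\varphi\ge\Delta^{-\kappa}/\sqrt{2\pi}$. Hence $\int_Dp_k=1+O(\Delta^{-\kappa})$ and, uniformly on $\mathcal K\times D$ for large $\Delta$,
$$h_k=\sum_{r\le r_0}c_r(k)\mathrm{He}_r+O(\Delta^{-\kappa}),\qquad|h_k-1|\le\eta . \tag{12}$$
Put
$$Q_i(y)=\mathbb E\prod_{l=1}^ih_{N_l'}(y_l),\qquad y\in D^n .$$
Since $n\Delta^{-\kappa}\to0$, the law of $(Y_1,\dots,Y_n)$ is within $o(1)$ of $Q_n\gamma^{\otimes n}$ in total variation. For a Brownian motion we take $h_k\equiv1$.

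**Expansion of the likelihood.** For $1\le m\le i$, set
$$g_{i,m}(y)=\mathbb E\prod_{l=i-m+1}^i\big(h_{N_l'}(y_l)-1\big),\qquad\text{so that }|g_{i,m}|\le\eta^m .$$
For $m\le6\kappa$, (10) and (12) give
$$g_{i,m}=\sum_{\alpha\in\{1,\dots,r_0\}^m}\big([\theta^\alpha]e^{\Psi_m}\big)\prod_{l=1}^m\mathrm{He}_{\alpha_l}(y_{i-m+l})+O(\Delta^{-\kappa}).$$
As $\Psi_m$ and $\widetilde\Psi_m$ are $O(\varepsilon)$, the expansion of Lemma 2 also holds for $e^{\Psi_m}-e^{\widetilde\Psi_m}$. Only monomials that contain all $m$ variables enter the sum above. Therefore, uniformly on $D^n$ and for $m\le6\kappa$,
$$g_{i,m}-\widetilde g_{i,m}=\omega\big(u(y_i)\mathbf 1_{m=1}+v(y_{i-1},y_i)\mathbf 1_{m=2}\big)+O(\omega\eta). \tag{13}$$

Let $w_i=Q_i/Q_{i-1}$, with $Q_0=Q_{-1}=1$. For $i\ge1$, $w_i$ is a weighted average of values $h_k(y_i)$, so $|w_i-1|\le\eta$. Expand $Q_i$ in products of the factors $h_{N'_l}-1$, and group the terms by the maximal run of indices ending at $i$. By 1-dependence, $Q_i=Q_{i-1}+\sum_{m=1}^ig_{i,m}Q_{i-m-1}$. Equivalently,
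$$w_i=1+\sum_{m=1}^i\frac{g_{i,m}}{w_{i-1}\cdots w_{i-m}} .$$

Subtract the same identity for $\widetilde X$. The terms with $m>6\kappa$ contribute at most $2\sum_{m>6\kappa}(2\eta)^m=O(\Delta^{-\kappa})$. Changing the denominators contributes at most $\sum_mm2^{m+1}\eta^m\max_l|w_l-\widetilde w_l|$. With (13) we obtain, for some constant $c$,
$$w_i-\widetilde w_i=\omega\big(u(y_i)+v(y_{i-1},y_i)\big)+O(\omega\eta\log^c\Delta)+O\big(\eta\max_l|w_l-\widetilde w_l|\big),$$
where $v$ is omitted for $i=1$. Taking the maximum over $i$ shows that $\max_l|w_l-\widetilde w_l|$ is at most $\omega$ times a power of $\log\Delta$. It follows that, uniformly in $i\le n$ and $y\in D^n$,
$$V_i:=\frac{w_i}{\widetilde w_i}-1=\omega\big(u(y_i)+v(y_{i-1},y_i)+O(\Delta^{-1/7})\big). \tag{14}$$

**Passage to the limit.** Work under $\widetilde Q_n\gamma^{\otimes n}$. The conditional law of $y_i$ given the past is $\widetilde w_i\gamma$, so the $V_i$ are martingale differences. By (14), they tend to $0$ uniformly, and for $i\ge2$,
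$$\mathbb E[V_i^2\mid y_1,\dots,y_{i-1}]=\omega^2\Big(\int\big(u(y)+v(y_{i-1},y)\big)^2\varphi(y)\,dy+o(1)\Big),$$
with a uniform $o(1)$.

The sequence $(y_i)$ is stationary and 1-dependent, with marginal law $(1+O(\eta))\gamma$. By Chebyshev's inequality and (11), the sum of the conditional variances tends to $\rho I$ in probability. So does $\sum V_i^2$, because the $V_i$ are uniformly small. The martingale central limit theorem ([7], Corollary 3.1) then gives
$$\log\frac{Q_n}{\widetilde Q_n}=\sum_{i=1}^n\log(1+V_i)\ \xrightarrow{d}\ Z\sim\mathcal N(-\rho I/2,\rho I).$$
Consequently
$$d_T(X,\widetilde X)=\mathbb E(1-Q_n/\widetilde Q_n)_++o(1)\longrightarrow\mathbb E(1-e^Z)_+=2\Phi\big(\tfrac12\sqrt{\rho I}\big)-1 .$$

If $\rho=\infty$, keep only the first $\lfloor\rho'\Delta^{\kappa-1}\rfloor$ increments. This cannot increase the distance, and we let $\rho'\to\infty$. If $\kappa=\infty$, run the proof with an integer larger than $\max(2,1/\alpha)$ in place of $\kappa$, and with $a=b=0$. $\square$

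### 5.4 Proof of Theorem 1 and of the corollaries

**Theorem 1.** Proposition 2 gives $\kappa(X,W)\le11$ for all $X\in\mathcal R$. With Proposition 1, this gives $\kappa(X^\star,W)=11$. Now apply Theorem 2. $\square$

**Corollary 1.** It remains to attain each $k\in\{2,\dots,10\}$. Take a nonnegative smooth bump supported in an interval on which the jump density of $X^\star$ is bounded away from $0$. Add a small nonzero multiple of its $(k+1)$-th derivative to that density. This preserves $m_0,\dots,m_k$ and changes $m_{k+1}$. Hence $\operatorname{ord}(\Lambda-\theta^2)=k+1$, while $\ell$ is unchanged. The index is therefore $k$. $\square$

**Corollary 2.** Fix an integer $k>\max(2,1/\alpha)$. Given $(\widetilde\mu_1,\widetilde\mu_2)$, define
$$L^\circ=1-\frac{\widetilde\mu_1\,\ell}{1+\frac{\widetilde\mu_2}{2\widetilde\mu_1}\,\ell},\qquad M^\circ=\frac1{L^\circ(\Lambda)} .$$
The first two moments encoded by $L^\circ$ are $\widetilde\mu_1$ and $\widetilde\mu_2$, and $M^\circ$ has no linear term. As $(\widetilde\mu_1,\widetilde\mu_2)\to(\mu_1,\mu_2)$, the coefficients of $L^\circ$ and $M^\circ$ tend to those of $L$ and $M$.

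Any small change in the moments of order $1,\dots,k$ of a density $g$ is realized by a density $g(1+P\mathbf 1_J)$. Here $J$ is a bounded interval of positive mass and $P$ is a small polynomial of degree at most $k$. Indeed, the matrix $(\int_Jx^{i+l}g)_{0\le i,l\le k}$ is invertible.

So some $\widetilde X\in\mathcal R$ matches $L^\circ$ and $M^\circ$ up to degree $k$. By (2), it has the same variance as $X$, and $\kappa(X,\widetilde X)\ge k$. Theorem 2 concludes. $\square$

### 5.5 Proof of Theorem 3

Take $\sigma=1$. We distinguish three cases.

**The case $\mu_8<\infty$ and $m_{14}<\infty$.** Work up to degree $12$ in $\theta$. By Proposition 2, the truncated series define an index $\kappa\le11$ against $W$. The polynomial $u^\sharp$ is nonzero and has degree at most $12$.

Apply part 1 of Lemma 1 with $p=8$ and $m=1$. The series $\zeta=\log M(\varepsilon\theta)$ starts in degree $2$, and its coefficients are $O(\Delta^{-1})$. So (10) holds for $m=1$ up to degree $12$, with error $O(\Delta^{-7})$. The computation of Lemma 2 then provides $r\le12$ and $c_0\ne0$ such that
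$$\mathbb E\,\mathrm{He}_r(Y_1)\sim c_0\Delta^{-(\kappa-1)/2},\qquad(\kappa-1)/2\le5 .$$

The Fuk–Nagaev inequality ([10], Corollary 1.8) gives $\mathbb P(|S_k|>x)\le Ckx^{-14}+2e^{-cx^2/k}$. Hence, with other constants,
$$\mathbb P(|Y_1|>y,\ N_1\le2\Delta/\mu)\le C\Delta^{-6}y^{-14}+2e^{-cy^2}.$$
By (6), $\mathbb E[1+Y_1^{12};N_1>2\Delta/\mu]=O(\Delta^{-\infty})$. Put $F(y)=\mathrm{He}_r(y)\mathbf 1_{|y|\le\log\Delta}$. Integrating the tail bound gives
$$\mathbb EF(Y_1)=\mathbb E\,\mathrm{He}_r(Y_1)+O(\Delta^{-6}),\qquad\mathbb EF(Y_1)^2=O(1).$$

At lag $l\ge2$, the covariance of the $F(Y_i)$ is $O\big((\log\Delta)^{24}\beta((l-1)\Delta)\big)$. By (5), the statistic $n^{-1}\sum_iF(Y_i)$ thus has variance $O(1/n)$ under $X$, and its mean is at least a constant times $\Delta^{-5}$ in absolute value. Under $W$ it has mean $O(\Delta^{-\infty})$ and variance $O(1/n)$. Since $n\Delta^{-10}\to\infty$, Chebyshev's inequality yields $d_T(X,W)\to1$.

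**The case $\mu_8=\infty$.** The function $x^{11}\mathbb P(\tau>x)$ is unbounded. So $T\,\mathbb P(\tau>2T^{1/11})\to\infty$ along some sequence of horizons. Along it, with probability tending to $1$, the first $\lfloor T/(2\mu)\rfloor$ complete waiting times end before $n\Delta$, and one of them exceeds $2\Delta$. Some increment of $X$ is then exactly $0$, an event of probability zero under $W$.

**The case $m_{14}=\infty$.** Put $x=T^{1/15}$. Along some sequence of horizons, $T\,\mathbb P(|\xi|>x)\to\infty$. Let $J$ be the first index with $|\xi_J|>x$. Along that sequence, with probability tending to $1$, we have $J\le R_{n\Delta}$. By (6), we may also assume that no window contains more than $2T^{1/11}/\mu$ jumps.

Given $R$ and $J$, the other jumps are independent, with bounded variances and means $O(1/x)$. Those in the same window as $\xi_J$ therefore sum to $O_P(T^{1/22}+T^{1/11}/x)=o_P(x)$. So, with probability tending to $1$, some increment of $X$ exceeds $x/2$ in absolute value. Under $W$, the largest increment is $O_P(\sqrt{\Delta\log T})=o_P(x)$. $\square$

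## Appendix

### Proof of Lemma 3

Let $f^*$ be the characteristic function of $\xi$. For $|z|\le1$ and large $\Delta$, put
$$\chi(z)=k\log f^*(\Delta^{-1/3}z)+\frac{z^2}{2\eta^2}.$$
Then $\chi(0)=\chi'(0)=0$. Since $m_2=\mu$ and $k\in\mathcal K$, we have $|\chi''(0)|=\eta^{-2}|1-\mu k/\Delta|\le1$. For $r\ge3$, we have $\chi^{(r)}=O(\Delta^{1-r/3})=O(1)$ on $[-1,1]$.

So each derivative of $e^\chi$ is bounded on $[-1,1]$, uniformly in $k$ and $\Delta$. Its Taylor coefficients at $0$ are $i^rc_r(k)\eta^{-r}$, which proves $c_r(k)=O(\eta^r)$. Taylor's formula with $z=\eta t$ gives
$$f^*(\varepsilon t)^k=e^{-t^2/2}\Big(\sum_{r\le r_0}c_r(k)(it)^r+O(|\eta t|^{r_0+1})\Big),\qquad|t|\le1/\eta .$$

For a small fixed $t_0>0$, we have $|f^*(\varepsilon t)|^k\le e^{-t^2/4}$ when $|t|\le t_0/\varepsilon$. For $|t|>t_0/\varepsilon$, we have $|f^*(\varepsilon t)|^k\le\delta^{k-2}|f^*(\varepsilon t)|^2$ with $\delta<1$, because $\xi$ has a density. Since $f^*\in L^2$, the integral of $|f^*(\varepsilon t)|^k$ over $|t|>1/\eta$ is $O(\Delta^{-\infty})$. The same holds for the approximating function.

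The Fourier transform of $\mathrm{He}_r\varphi$ is $(it)^re^{-t^2/2}$, so Fourier inversion completes the proof. $\square$
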